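# In High Dimension, Exact Spectral Subproblems Cannot Accelerate Deterministic Convex Splitting, but Schatten Subproblems Can

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon can be derived from a splitting scheme whose subproblems carry a squared spectral-norm penalty, and recent work improves it by treating the parameter subproblem more accurately. We determine the limit of this approach by allowing the subproblems to be solved exactly. We minimize $F+H$, where $F$ is convex and $L$-smooth in the spectral norm and $H$ is convex with domain in a spectral ball of radius $R$. On square matrices of side at least a constant times $T^4$, every deterministic method that makes $T$ exact spectral solves has worst-case error $\Omega(LR^2/(T\log T))$. The bound holds for arbitrary multipliers, centers and penalty parameters, even when $H$ is a known ridge term on the ball. Exact solves therefore improve on linearization by at most a logarithm. We then replace the spectral norm in the penalty by the Schatten-$p$ norm. For $m\times n$ matrices with $m\le n$ and $p\ge2+\ln(2m)$, a deterministic method attains error $O(p^2\log^4(m+n)\,LR^2/T^2)$ with $T$ calls, and the exponent $2$ is optimal. Thus two penalties that agree within any fixed factor $1+\delta$ have quadratically different complexity, up to logarithms.

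## 1 Introduction

Muon (Jordan et al., 2024) updates a weight matrix along the polar factor of its momentum. The ADMM-Inspired Momentum (AIM) framework of Ren et al. (2026a) explains this update through variable splitting. Momentum acts as a multiplier, a squared spectral norm penalizes displacement, and the loss enters through a parameter subproblem.

This description suggests a route to acceleration. Muon skips the parameter subproblem. AIMuon (Ren et al., 2026b) solves a linearization of it and needs fewer pretraining steps. With a Euclidean penalty, the same change turns heavy-ball momentum into Nesterov momentum. It is natural to ask whether a sufficiently good treatment of the spectral subproblem gives Nesterov's $1/T^2$ rate.

Gradients alone cannot do so under spectral-norm smoothness in high dimension (Guzmán and Nemirovski, 2015). That lower bound concerns local information, however, and an exact subproblem solve is global. It can move arbitrarily far and depends on the entire loss. We study methods that may make such solves, with complete freedom in how they choose the multiplier.

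We make three contributions.

- We prove that **exact spectral solves do not accelerate deterministic methods** on smooth convex composite problems in high dimension (Theorem 1). The result covers squared-norm penalties, higher powers and trust regions. All subproblems in the hard instance have unique solutions.
- We prove that **exact Schatten-$p$ solves do accelerate** on the same class, for $p$ of logarithmic size (Theorem 2). The norm stays fixed throughout the run, and the rate depends only logarithmically on dimension.
- We identify the cause of the difference. The spectral ball has large faces, which allow an answer to be certified by a low-rank subgradient. A Schatten penalty has curvature, which a method can direct by moving the center.

**Table 1.** Deterministic minimax error under Assumption 1, for $m=n\ge10^{10}T^4$. The notation $\widetilde\Theta$ hides logarithms of $T$ and $n$.

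| Access to the loss | Penalty | Error after $T$ calls |
|---|---|---|
| Gradients | Spectral or Schatten-$p$, $p\asymp\log n$ | $\widetilde\Theta(LR^2/T)$ (known) |
| Exact solves | Spectral | $\widetilde\Theta(LR^2/T)$ |
| Exact solves | Schatten-$p$, $p=2+\ln(2n)$ | $\widetilde\Theta(LR^2/T^2)$ |

## 2 Background and Related Work

### 2.1 Related Work

**Acceleration in spectral geometry.** Guzmán and Nemirovski (2015) prove an $\Omega(1/(T\log T))$ bound for local oracles in the maximum and spectral norms. Theorem 1 obtains the same rate against a global oracle. We use their idea of locally smoothing a maximum of affine functions. Kovalev (2025) and Xie et al. (2025) obtain acceleration under the stronger assumption of smoothness in a fixed preconditioned metric. Li and Tsuchiya (2026) show that smoothing the polar map helps Muon in nonsmooth nonconvex optimization. Their result analyzes one algorithm, whereas ours separates two oracles.

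**Lower bounds for subproblem oracles.** Arjevani and Shamir (2015) and Woodworth and Srebro (2016) study sums of convex functions in Euclidean geometry, where the smooth rate is $1/T^2$. Carmon et al. (2020) and Adil et al. (2024) study ball and $\ell_p$ proximal oracles for a single objective, with complexity governed by a prescribed radius or regularization strength. Here the method chooses that scale freely. Garber (2026) proves lower bounds for weak proximal oracles, which need not return exact minimizers. Our construction also uses the slow averaging of orthogonal vectors that underlies lower bounds for conditional gradient methods (Jaggi, 2013).

**Coupled regularizers and splitting.** Our upper bound uses a regularizer in which the dual variable weights the primal curvature. This idea is due to Sherman (2017). Jambulapati and Tian (2023) extend it to a box paired with density matrices. Both of our variables are matrices, and we replace their square by an average of resolvents. The two parallel solves follow the pattern of projective splitting (Eckstein and Svaiter, 2008). Lemma 4 is a matrix counterpart of the local estimates used in $\ell_p$ iterative refinement (Adil et al., 2019).

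### 2.2 AIM Subproblems as Oracles

We work on $\mathbb R^{m\times n}$ with $m\le n$. The spectral, nuclear, Frobenius and Schatten-$p$ norms are $\|\cdot\|$, $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|_{S_p}$. For a compact SVD $A=U\Sigma V^\top$, let $\operatorname{MSign}(A)=UV^\top$. Consider

$$
\min_{\Theta,Y}\ F(\Theta)+H(Y)\quad\text{s.t.}\quad Y=\Theta .
$$

**Assumption 1.** The function $F$ is convex and satisfies $\|\nabla F(X)-\nabla F(X')\|_*\le L\|X-X'\|$ for all $X,X'$. The function $H$ is closed, proper and convex, and its domain lies in $\{\|X\|\le R\}$.

Let $\Theta^\star$ minimize $F+H$, and write $\operatorname{gap}(X)=(F+H)(X)-(F+H)(\Theta^\star)$.

Ren et al. take $H=0$. Some second term is needed to study exact solves, because otherwise one solve with a vanishing penalty minimizes $F$. The term $H$ can represent a regularizer, a constraint or the loss of a second worker.

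A *gradient call* at $C$ returns $F(C)$ and $\nabla F(C)$. A *subproblem call* specifies $f\in\{F,H\}$, a center $C$, a multiplier $M$ and a penalty $\psi$. It returns

$$
X\in\arg\min_{X'}\ \{f(X')-\langle M,X'\rangle+\psi(X'-C)\}, \tag{1}
$$

together with $f(X)$ and, if $f=F$, the gradient $\nabla F(X)$. Both AIM subproblems have this form.

A deterministic method chooses each call and its output as arbitrary functions of the earlier answers. This includes every deterministic momentum filter and residual correction.

### 2.3 Spectral and Schatten Penalties

A *spectral call* uses $\psi(D)=\chi(\|D\|)$. Here $\chi:[0,\infty)\to[0,\infty]$ is closed, convex, nondecreasing and finite near zero, and it may change between calls. The choice $\chi(r)=\rho r^2/2$ is the AIM penalty. The indicator of an interval gives Muon's trust region.

A *Schatten-$p$ call* uses $\psi(D)=\frac\rho2\|D\|_{S_p}^2$ for some $\rho>0$. Since

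$$
\|D\|\le\|D\|_{S_p}\le m^{1/p}\|D\|,
$$

the two squared norms agree within a factor $1+\delta$ for a suitable $p=O(\delta^{-1}\log(2m))$, where $0<\delta\le1$.

## 3 The Complexity of Exact Subproblem Solves

### 3.1 No Acceleration from the Spectral Subproblem

**Theorem 1 (Spectral lower bound).** Let $T\ge1$ and $m=n\ge10^{10}T^4$. Let $H(X)=\frac{L}{12n}\|X\|_F^2$ for $\|X\|\le R$, and $H(X)=+\infty$ otherwise. For every deterministic method making at most $T$ gradient or spectral calls, there is a strictly convex $F$ satisfying Assumption 1 for which the output obeys

$$
\operatorname{gap}(\Theta_{\rm out})\ \ge\ \frac{LR^2}{35000\,T\ln(2T+2)} .
$$

The function $H$ is fixed in advance, so the method may perform any computation with it at no charge. The proof is in Appendix A.

### 3.2 Acceleration from the Schatten Subproblem

Rescale so that $R=1$, and fix $p\ge2+\ln(2m)$. Put

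$$
d=m+n,\qquad N=2\lceil\log_{16}(2m)\rceil,\qquad \eta=\frac1{2100\,pN},\qquad b=4+\frac{\ln d}{\eta}.
$$

Write $\widehat X=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$. Let $\mathcal P$ be the set of positive semidefinite $d\times d$ matrices of trace one, partitioned into blocks in the same way.

**The regularizer.** For $j=1,\dots,N$, let $s_j=\frac12\cos\frac{(2j-1)\pi}{2N}$. For $\|X\|\le1$ and $P\in\mathcal P$, define

$$
h(x)=\frac1N\sum_{j=1}^N\frac{x^2}{1-s_jx},\qquad
\Phi(X,P)=\langle P,h(\widehat X)\rangle+\frac{\|\widehat X\|_F^2}m+\frac{\operatorname{tr}(P\ln P)}\eta .
$$

**The recentered penalty.** Given $P\in\mathcal P$, let $w_k=\lambda_k(P)+1/m$ for $k\le m$, with eigenvalues in decreasing order. Let $U$ and $V$ contain the leading $m$ eigenvectors of $P_{11}$ and $P_{22}$, in that order. Set

$$
B=4p\,U\operatorname{diag}\big((mw_k)^{1/(p-2)}\big)V^\top,\qquad
\rho=\frac{\|w\|_{p/(p-2)}}{45\,pN},
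$$

$$
\kappa_P(D)=\frac\rho2\Big(\|B+D\|_{S_p}^2-\|B\|_{S_p}^2-\big\langle\nabla\|\cdot\|_{S_p}^2(B),D\big\rangle\Big). \tag{2}
$$

Up to an affine term, $\kappa_P(\cdot-X)$ is a squared Schatten penalty centered at $X-B$. Each minimization involving $F$ or $H$ below is therefore one Schatten-$p$ call.

**Algorithm 1: Schatten splitting with target accuracy $\varepsilon$**

1. Set $Y\gets\arg\min_X\{H(X)+\langle\nabla F(0),X\rangle+\frac L2\|X\|_{S_p}^2\}$ and $\Delta\gets4L$.
2. While $\Delta>\varepsilon$:
   - Set $G\gets\sqrt{8L\Delta}$, $K\gets\lceil16b\sqrt{L/\Delta}\rceil$ and $S\gets0$, $E\gets0$.
   - Set $f\gets(F-\langle\nabla F(Y),\cdot\rangle)/G$ and $g\gets(H+\langle\nabla F(Y),\cdot\rangle)/G$.
   - For $t=1,\dots,K$:

$$
\begin{aligned}
(X_t,P_t)&\gets\arg\min_{\|X\|\le1,\ P\in\mathcal P}\{\Phi(X,P)-\langle S,X\rangle-\langle P,\widehat E\rangle\},\\
M_t&\gets2(P_t)_{12},\qquad \kappa_t\gets\kappa_{P_t},\\
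\Theta_t&\gets\arg\min_X\{f(X)-\langle M_t,X\rangle+\kappa_t(X-X_t)\},\\
Y_t&\gets\arg\min_X\{g(X)+\langle M_t,X\rangle+\kappa_t(X-X_t)\},\\
S&\gets S+\nabla\kappa_t(\Theta_t-X_t)+\nabla\kappa_t(Y_t-X_t),\\
E&\gets E+Y_t-\Theta_t .
\end{aligned}
$$

   - Set $Y\gets K^{-1}\sum_tY_t$ and $\Delta\gets\Delta/2$.
3. Return $Y$.

The update of $(X_t,P_t)$ is an explicit convex program that does not access $F$ or $H$. Every center has spectral norm $O(p)$.

**Theorem 2 (Schatten upper bound).** Suppose Assumption 1 holds, $p\ge2+\ln(2m)$ and $0<\varepsilon\le LR^2$. Algorithm 1 returns $Y$ with $\operatorname{gap}(Y)\le\varepsilon$ using

$$
O\Big(p\,\ln(2m)\,\ln(m+n)\sqrt{LR^2/\varepsilon}\Big)
$$

gradient and Schatten-$p$ calls. The implied constant is universal.

The proof is in Appendix B.

### 3.3 Conceptual Insights

**Faces hide the useful directions.** The hard instance has a good low-rank point whose directions are unknown to the method. Suppose most singular values of the displacement in (1) are near the largest one. A new low-rank direction can then be placed where the penalty blocks it. Suppose instead that many singular values have slack. The solve can then reduce the loss along a dense direction without increasing the spectral penalty, but the ridge term charges for that move. In both cases the loss decrease available along the hidden direction is matched by a costly dense move.

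**Curvature makes the center useful.** Near $B$, the Schatten penalty behaves like a quadratic form weighted by $|\widehat B|^{p-2}$. For logarithmic $p$, constant-factor changes in the singular values of $B$ change these weights polynomially. The method can therefore penalize the directions in which the two blocks disagree while leaving other directions almost free.

**Both changes are needed.** A Schatten penalty with a linearized loss uses only gradients of $F$, so Theorem 1 applies. Exact solves with a spectral penalty also fall under Theorem 1. Combining exact solves with the Schatten penalty gives acceleration.

### 3.4 Matching Bounds

Standard arguments, given in Appendix C, show that both exponents are tight.

**Proposition 1.** Under Assumption 1, the following hold.

(a) Starting from $\Theta_0=0$, the linearized spectral iteration
$$\Theta_{k+1}\in\arg\min_X\{H(X)+\langle\nabla F(\Theta_k),X\rangle+\tfrac L2\|X-\Theta_k\|^2\}$$
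satisfies $\operatorname{gap}(\Theta_k)\le8LR^2/(k+1)$ for $k\ge1$.

(b) If $n\ge2T+2$ and $2\le p<\infty$, every deterministic method making $T$ gradient or Schatten-$p$ calls has worst-case gap at least $LR^2/(4(T+1)^2)$.

## 4 Conclusion

For deterministic smooth convex composite optimization in high dimension, solving the spectral parameter subproblem exactly improves the linearized rate by at most a logarithm. A nearby Schatten penalty removes this barrier and attains the accelerated rate up to logarithms. The power of an AIM subproblem thus depends on the curvature of its penalty, and is not determined by the norm up to equivalence.

**Limitations and outlook.** The lower bound concerns deterministic methods and large square matrices. Whether randomized centers can overcome it remains open. The upper bound counts exact calls, has large constants, and does not charge for the internal convex program. We report no experiments. Neither theorem conflicts with the constant-factor gains that Ren et al. (2026b) observe in stochastic nonconvex training.

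## Appendix A: Lower Bound for Spectral Subproblems

Auxiliary notation is local to each appendix. By rescaling, take $R=1$ and $L=6$. Write $|X|=\|X\|_F/\sqrt n$, so that $|X|\le\|X\|\le\sqrt n\,|X|$ and $H=\frac12|\cdot|^2$ on the unit ball. Set

$$
\ell=\ln(2T+2),\qquad \gamma=\frac1{48T},\qquad \mu=\frac\gamma2,\qquad \epsilon=\frac{\mu}{e^2\ell},\qquad \zeta=\frac{\gamma^2}{32n}.
$$

### A.1 Preliminary Inequalities

Let $q=1+1/\ell$. For a vector $\phi$ with at most $2T+2$ entries, define

$$
\operatorname{smax}(\phi)=\max_{\theta\ge0,\ \sum_j\theta_j=1}\Big\{\langle\theta,\phi\rangle-\frac\mu2\|\theta\|_q^2\Big\}.
$$

Call an entry *inactive* if it is at least $\mu$ below another entry.

**Lemma 1 (Local smoothing).** The function $\operatorname{smax}$ is convex and nondecreasing, and it lies between $\max_j\phi_j-\mu/2$ and $\max_j\phi_j$. Its gradient is the maximizing $\theta$. The function $\epsilon\operatorname{smax}$ is $1$-smooth in $\ell_\infty$. Inactive entries have zero weight, and deleting them changes neither the value nor the other weights.

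*Proof.* The function $\frac12\|\cdot\|_q^2$ is $(q-1)$-strongly convex in $\ell_q$, and $\|\cdot\|_1\le e\|\cdot\|_q$ in this dimension. Duality gives the smoothness. If $\theta_j>0$, optimality gives, for every $i$,

$$
\phi_j-\mu\|\theta\|_q^{2-q}\theta_j^{q-1}\ \ge\ \phi_i-\mu\|\theta\|_q^{2-q}\theta_i^{q-1}\ \ge\ \phi_i-\mu .
$$

Hence entry $j$ is not inactive. The other claims follow from the definition. ∎

**Lemma 2 (Average slack).** Let $D$ have singular values $\sigma_i$. For $r\in\mathbb R$, put $\delta_i=\min\{r-\sigma_i,1\}$ and $\lambda(D,r)=\frac1n\sum_i\delta_i$. Then

$$
\lambda(D,r)=\min\big\{1-\tau+\tau r-\langle\nu,D\rangle:\ \|\nu\|\le1/n,\ \|\nu\|_*\le\tau\le1\big\}. \tag{3}
$$

In particular, $\lambda$ is concave. For each minimizer $(\nu,\tau)$, there are an SVD $D=\sum_i\sigma_iE_i$, with $E_i=u_iv_i^\top$, and numbers $0\le\xi_i\le c_i\le1$ such that $\nu=\frac1n\sum_i\xi_iE_i$, $\tau=\frac1n\sum_ic_i$, and

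$$
c_i>0\ \Rightarrow\ \delta_i=r-\sigma_i,\qquad c_i>\xi_i\ \Rightarrow\ \sigma_i=0. \tag{4}
$$

*Proof.* The constraints depend only on the singular values of $\nu$. By von Neumann's trace inequality and its equality case, a minimizing $\nu$ shares an SVD with $D$ (Lewis, 1995). Choose $c_i\in[\xi_i,1]$ with average $\tau$. The objective is then the average of

$$
(1-c_i)+c_i(r-\sigma_i)+(c_i-\xi_i)\sigma_i\ \ge\ \delta_i .
$$

Equality is attainable with $c_i=\xi_i\in\{0,1\}$, and it forces (4). ∎

### A.2 The Hard Instance

Calls to $H$ reveal nothing about $F$, so assume that the method makes exactly $T$ calls, all to $F$. At call $k$ we choose a matrix $Z_k$ and two affine functions $A_{2k-1},A_{2k}$. For $\alpha\in[0,1]^k$, define

$$
Q=X-\sum_{i\le k}\alpha_iZ_i,\qquad
\phi_0=\sqrt{1+|Q|^2}-\frac32,\qquad
\phi_j=-A_j(X)-\sum_{i\le j/2}\alpha_i|Z_i|-j\gamma\quad(j\ge1),
$$

$$
\Psi_k(X,\alpha)=\frac12|Q|^2+\epsilon\operatorname{smax}(\phi_0,\dots,\phi_{2k})+\zeta\sum_{i\le k}\alpha_i^2 .
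$$

We answer call $k$ as if the loss were $\min_\alpha\Psi_k(\cdot,\alpha)$. Let $X_k$ be the returned point, or the queried point for a gradient call. Let $\alpha^k$ be the minimizing coefficient vector there, and $Q_k$ the corresponding value of $Q$. Set $X_0=Q_0=0$.

After seeing the output, we choose $A_{2T+1}$. Let $\Psi$ be $\Psi_T$ with the entry $\phi_{2T+1}$ added. The final loss is

$$
F(X)=\min_{\alpha\in[0,1]^T}\Psi(X,\alpha).
$$

The construction will ensure four properties.

- **(P1)** $\|Z_k\|\le1$, and $\langle Z_k,Z_i\rangle=\langle Z_k,Q_i\rangle=0$ for $1\le i<k$.
- **(P2)** $\|\nabla A_j\|_*\le2$, and $A_j(X_i)\ge-\frac\gamma{20}(1+|Q_i|)$ whenever $j>2i\ge0$.
- **(P3)** $A_{2k}(X_k)\le\gamma/4$.
- **(P4)** There is a partial isometry $U$ of rank at most $5T^2$ with $A_j(U)\ge1/4$ for every $j$.

**Lemma 3 (Regularity and consistency).** Under (P1)–(P3), $F$ is strictly convex and $6$-smooth in the spectral norm. Every answer is the correct answer for $F$.

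*Proof.* The quadratic part of $\Psi$ is positive definite in $(X,\alpha)$, and the rest is convex. Thus $F$ is strongly convex, and its subproblems have unique solutions.

For fixed $\alpha$, every $\phi_j$ is $2$-Lipschitz in $X$. Only $\phi_0$ is nonlinear, and it is $1$-smooth. By Lemma 1, $\Psi(\cdot,\alpha)$ has a quadratic upper bound with constant $1+4+\epsilon\le6$. This bound passes to $F$ at every point by fixing the minimizing $\alpha$. For a convex function, it is equivalent to $6$-smoothness.

At the point $(X_k,(\alpha^k,0))$, consider an entry $j>2k$. If $|Q_k|\le4$, then (P2) and (P3) give

$$
\phi_j-\phi_{2k}\le\gamma/4+\gamma/4-\gamma=-\mu .
$$

If $|Q_k|>4$, then $\phi_j\le\frac\gamma{20}(1+|Q_k|)\le\phi_0-\mu$. In both cases the entry is inactive.

Hence $\Psi$ and $\Psi_k$ have the same value and the same derivatives in $X,\alpha_1,\dots,\alpha_k$ at this point. For $i>k$, the derivative in $\alpha_i$ is a multiple of $\langle Z_i,Q_k\rangle=0$. The optimality conditions for call $k$ therefore hold for $\Psi$, with the reported value and gradient. ∎

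### A.3 Answering a Call

Along with each $A_j$ we choose a partial isometry $U_j$. Its rank is at most $T+2$ for odd $j<2T$, and is one otherwise. These matrices have mutually orthogonal column spaces and mutually orthogonal row spaces. Their sum $U$ is thus a partial isometry of rank at most $5T^2$. When we choose $A_j\equiv1$, we take $U_j=0$.

A *guard* for a list of at most $2T+1$ matrices is a function $A_j(X)=u^\top Xv$, with $U_j=uv^\top$, chosen as follows. The unit vector $v$ is orthogonal to the earlier row spaces. The unit vector $u$ is orthogonal to the earlier column spaces and to $Xv$ for each $X$ in the list. Such vectors exist by the bound on $n$. A guard vanishes on its list and equals $1$ at $U$.

For a gradient call at $C$, set $Z_k=0$ and $A_{2k-1}\equiv1$, and let $A_{2k}$ be a guard for $X_1,\dots,X_{k-1},C$. These choices satisfy (P1)–(P4).

Now consider a spectral call $(C,M,\chi)$.

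**Step 1: Solve an auxiliary problem.** Let $\widetilde\Psi(X,\alpha,r)$ be $\Psi_{k-1}$ with the additional entry

$$
\widetilde\phi=-\lambda(X-C,r)-\sum_{i<k}\alpha_i|Z_i|-(2k-1)\gamma .
$$

Minimize the convex function $\widetilde\Psi-\langle M,X\rangle+\chi(r)$ subject to $\|X-C\|\le r$ and $\alpha\in[0,1]^{k-1}$. A minimizer $(X',\alpha',r)$ exists because the objective is coercive in $X$, and increasing $r$ beyond $\|X-C\|+1$ gives no benefit.

Write $D=X'-C$ and $\lambda=\lambda(D,r)\in[0,1]$. Let $Q'$ be the value of $Q$ at this minimizer. Let $\omega\ge0$ be $\epsilon$ times the weight of $\widetilde\phi$, and let $G$ collect the $X$-gradient contributions of all other terms of $\widetilde\Psi$.

Since $\chi$ is finite near zero, the constraint $\|X-C\|\le r$ is strictly feasible. The optimality conditions provide a minimizer $(\nu,\tau)$ of (3) and a normal vector $(\Lambda,-\pi)$ to this constraint such that

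$$
G+\omega\nu-M+\Lambda=0,\qquad \omega\tau+\pi\in\partial\chi(r),\qquad \|\Lambda\|_*\le\pi,\qquad \langle\Lambda,D\rangle=\pi r. \tag{5}
$$

We use the notation of Lemma 2 for $D,r,\nu,\tau$.

**Step 2: Fill the slack.** For $t\in[-1,1]^n$, define

$$
Z_k=\sum_it_i\delta_iE_i,\qquad W=\frac1n\sum_it_ic_iE_i .
$$

Impose the following homogeneous linear equations on $t$:

- $Z_k$ is orthogonal to $Q'$, to $Z_i$ and $Q_i$ for $1\le i<k$, and to $\nabla A_j$ for $j\le2k-2$;
- $W$ is orthogonal to $X',X_1,\dots,X_{k-1}$;
- $\sum_i\xi_it_i=0$.

There are at most $5T$ equations. Choose an extreme point of the resulting nonempty polytope. The set $I=\{i:|t_i|=1\}$ then omits at most $5T$ indices. Property (P1) holds, and

$$
|Z_k|\ \ge\ \frac1n\sum_i|t_i|\delta_i\ \ge\ \lambda-\frac{5T}n\ \ge\ \lambda-\frac\gamma2 . \tag{6}
$$

Moreover, $\|D\pm Z_k\|\le r$. Together with (5), this gives $\langle\Lambda,Z_k\rangle=0$. Set $X^+=X'+Z_k$.

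**Step 3: Choose a low-rank subgradient.** If $\lambda\ge1/2$ or $|Q'|\ge2$, then $\widetilde\phi\le\phi_0-\mu$ and $\omega=0$. In that case set $A_{2k-1}\equiv1$ and $\widetilde\nu=0$, and go to Step 4.

Otherwise $|Q'|<2$, and (3) gives $\tau\ge1-\lambda>1/2$. The weights $(c_i+\xi_it_i)/n$ lie in $[0,2/n]$ and sum to $\tau$. Discard those outside $I$ and rescale the rest to sum to $\tau$. The discarded mass is at most $10T/n$, so the resulting weights satisfy $\bar w_i\le4/n$.

Put $\bar\nu=\sum_{i\in I}\bar w_it_iE_i$. Since $(c_i+\xi_it_i)t_i=c_it_i+\xi_i$ on $I$, discarding and rescaling each contribute at most $10T/n$ to the bound

$$
\|\bar\nu-\nu-W\|_*\le20T/n. \tag{7}
$$

If $\bar w_i>0$, then $c_i>0$, and either $t_i=1$ or $c_i>\xi_i$. In both cases (4) yields

$$
\langle t_iE_i,D+Z_k\rangle=r. \tag{8}
$$

Let $\Pi_L$ and $\Pi_R$ project onto the spans of the earlier column and row spaces. Put $o_i=\|\Pi_Lu_i\|_2+\|\Pi_Rv_i\|_2$. Cauchy–Schwarz gives $\sum_i\bar w_io_i\le8\sqrt{5T^2/n}$.

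By the conic Carathéodory theorem, there are weights $w_i\ge0$, supported on at most $k+2$ indices with $\bar w_i>0$, that preserve these $k+2$ quantities:

- the total weight and the weighted sum of the $o_i$;
- the inner products of $\bar\nu$ with $X_1,\dots,X_{k-1},X^+$.

Define

$$
\widetilde\nu=\sum_iw_it_iE_i,\qquad A_{2k-1}(X)=\lambda+\langle\widetilde\nu-\nu,\,X-X^+\rangle .
$$

Then $\|\nabla A_{2k-1}\|_*\le2$, and (8) gives

$$
\|\widetilde\nu\|_*=\tau,\qquad\langle\widetilde\nu,D+Z_k\rangle=\tau r. \tag{9}
$$

To check (P2), note that $\langle W,Z_k\rangle=\frac1n\sum_ic_it_i^2\delta_i\le\lambda$. For $0\le i<k$, the preserved inner products and (7) give

$$
A_{2k-1}(X_i)\ \ge\ -\frac{20T}n\|X_i-X^+\|\ \ge\ -\frac{80T}{\sqrt n}(1+|Q_i|)\ \ge\ -\frac\gamma{20}(1+|Q_i|).
$$

Here we used $\|X_i\|\le\sqrt n\,|Q_i|+T$ and $\|X^+\|\le2\sqrt n+T$.

To check (P4), put $\nu^\perp=(\mathrm{Id}-\Pi_L)\widetilde\nu(\mathrm{Id}-\Pi_R)$ and $U_{2k-1}=\operatorname{MSign}(\nu^\perp)$. We have $\|\widetilde\nu-\nu^\perp\|_*\le\sum_iw_io_i$. Whatever orthogonal blocks are added later, $\langle\nu^\perp,U\rangle=\|\nu^\perp\|_*$. Consequently,

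$$
A_{2k-1}(U)=A_{2k-1}(0)+\langle\widetilde\nu-\nu,U\rangle
\ \ge\ -\frac\gamma{20}+\tau-16\sqrt{\frac{5T^2}n}-\frac{5T^2}n\ \ge\ \frac14 .
$$

**Step 4: Verify a trial answer.** Let $A_{2k}$ be a guard for $X_1,\dots,X_{k-1},Z_1,\dots,Z_k,Q'$. It satisfies (P2) and (P4), and it vanishes at $X^+$. We claim that $(X^+,(\alpha',1))$ minimizes

$$
J(X,\alpha)=\Psi_k(X,\alpha)-\zeta\alpha_k^2-\langle M,X\rangle+\chi(\|X-C\|).
$$

At this point $Q=Q'$. By Step 2, the entries $\phi_0,\dots,\phi_{2k-2}$ retain their auxiliary values. The entry $\phi_{2k-1}$ equals $\widetilde\phi$, or else both are inactive. By (6), $\phi_{2k}\le\widetilde\phi-\mu$, so the guard is inactive.

The weights therefore agree with those of the auxiliary problem, as do the optimality conditions in $\alpha_1,\dots,\alpha_{k-1}$. The derivative in $\alpha_k$ vanishes because $\langle Z_k,Q'\rangle=0$.

By (5), the $X$-gradient of the smooth part of $J$ is $-S$, where $S=\Lambda+\omega\widetilde\nu$. Put $a=\pi+\omega\tau\in\partial\chi(r)$. Equations (5) and (9) give $\|S\|_*\le a$ and $\langle S,D+Z_k\rangle=ar$. When $\omega=0$, these relations follow from (5) and $\langle\Lambda,Z_k\rangle=0$ alone. For every $D'$,

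$$
\chi(\|D'\|)\ \ge\ \chi(r)+a(\|D'\|-r)\ \ge\ \chi(\|D+Z_k\|)+\langle S,D'-D-Z_k\rangle .
$$

Thus $S$ is a subgradient of the penalty at $X^+$, which proves the claim.

**Step 5: Pass to the actual answer.** Since $J-\frac12|Q|^2$ is convex, we have $J\ge\min J+\frac12|Q-Q'|^2$. The actual answer minimizes $J+\zeta\alpha_k^2$, so its $J$-value is at most $\min J+\zeta$. Therefore

$$
A_{2k}(X_k)=A_{2k}(Q_k-Q')\le\sqrt n\,|Q_k-Q'|\le\sqrt{2n\zeta}=\gamma/4 .
$$

This is (P3).

### A.4 Proof of Theorem 1

Choose $A_{2T+1}$ as a guard for $X_1,\dots,X_T,\Theta_{\rm out}$. Properties (P1)–(P4) hold, so by Lemma 3 the method produces this output on $F$.

At $X=U$ and $\alpha=0$, every entry $\phi_j$ is at most $-1/4$. Hence

$$
(F+H)(U)\le\frac{5T^2}n-\frac\epsilon4 .
$$

At $X=\Theta_{\rm out}$, orthogonality of the $Z_i$ gives, for every $\alpha$,

$$
\frac12|Q|^2+\frac12|X|^2\ \ge\ \frac14|X-Q|^2=\frac14\sum_i\alpha_i^2|Z_i|^2 .
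$$

Bound $\operatorname{smax}$ below by $\phi_{2T+1}-\mu/2$. This yields

$$
\begin{aligned}
(F+H)(\Theta_{\rm out})
&\ge\min_\alpha\sum_{i=1}^T\Big(\frac14\alpha_i^2|Z_i|^2-\epsilon\alpha_i|Z_i|\Big)-\epsilon\Big((2T+1)\gamma+\frac\mu2\Big)\\
&\ge-T\epsilon^2-\frac\epsilon{16}-\frac\epsilon{192}\ \ge\ -\frac{15}{192}\,\epsilon .
\end{aligned}
$$

Since $5T^2/n\le\epsilon/25$, the gap is at least $\epsilon/8$. Replacing $F$ by $\frac{LR^2}6F(\cdot/R)$, and likewise $H$, gives the bound $LR^2/(4608e^2T\ell)$. Finally, $4608e^2<35000$. ∎

## Appendix B: Convergence Analysis for Schatten Subproblems

Take $R=1$ and use the notation of Section 3.2. For $P\in\mathcal P$, define

$$
q_P(D)=\langle P+I/m,\ \widehat D^2\rangle .
$$

Write $\mathcal D_\varphi(z',z)=\varphi(z')-\varphi(z)-\langle\nabla\varphi(z),z'-z\rangle$. The nodes $s_j$ are nonzero and symmetric about zero. Thus $h$ is even, $0\le h\le4/3$ on $[-1,1]$, and $h(\widehat X)$ is block diagonal.

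### B.1 Preliminary Inequalities

**Lemma 4 (Schatten curvature).** Suppose all $m$ singular values of $B$ are at least $4p$. Let $\psi=\|\cdot\|_{S_p}^2$ and $y=\langle|\widehat B|^{p-2},\widehat D^2\rangle^{1/2}$. Then

$$
\frac{y^2}2\ \le\ \|B\|_{S_p}^{p-2}\,\mathcal D_\psi(B+D,B)\ \le\ \frac{5p}2\,y^2 .
$$

The lower bound holds for all $D$, and the upper bound holds for $\|D\|\le2$.

*Proof.* Hölder's inequality gives $\frac12\langle|\widehat B|^{p-2},\widehat X^2\rangle\le\|B\|_{S_p}^{p-2}\psi(X)$, with equality at $X=B$. Subtracting the common tangent plane proves the lower bound.

Let $(\alpha_i,a_i)$ and $(\beta_j,b_j)$ be orthonormal eigenpairs of $A=\widehat B+\widehat D$ and $\widehat B$. Put $\pi_{ij}=(a_i^\top b_j)^2$, $s=(p-2)/2$ and $x=\||A|^s\widehat D\|_F$. Since $a_i^\top\widehat Db_j=(\alpha_i-\beta_j)a_i^\top b_j$,

$$
x^2+y^2=\sum_{i,j}\pi_{ij}\big(|\alpha_i|^{p-2}+|\beta_j|^{p-2}\big)(\alpha_i-\beta_j)^2 .
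$$

Every nonzero eigenvalue of either matrix has modulus at least $3p$. For $a>0$ and $0\le c\le a$, we have $a^s-c^s\le\frac p2a^{s-1}(a-c)$. Hence

$$
\big\||A|^s-|\widehat B|^s\big\|_F^2=\sum_{i,j}\pi_{ij}\big(|\alpha_i|^s-|\beta_j|^s\big)^2\le\frac{x^2+y^2}{36}.
$$

The triangle inequality and $\|D\|\le2$ give $x\le y+(x+y)/3$, so $x\le2y$.

For $\varphi=\|\cdot\|_{S_p}^p$, the scalar Taylor bound now gives

$$
\mathcal D_\varphi(B+D,B)=\frac12\sum_{i,j}\pi_{ij}\mathcal D_{|\cdot|^p}(\alpha_i,\beta_j)\le\frac{p^2}4(x^2+y^2)\le\frac{5p^2}4y^2 .
$$

Concavity of $t^{2/p}$ implies $\mathcal D_\psi\le\frac2p\|B\|_{S_p}^{2-p}\mathcal D_\varphi$, which completes the proof. ∎

**Lemma 5 (Matching the metric).** For every $P=P_t$ generated by Algorithm 1,

$$
\frac{q_P(D)}{360\,pN}\ \le\ \kappa_P(D)\ \le\ \frac{q_P(D)}{12N}.
$$

The lower bound holds for all $D$, and the upper bound holds for $\|D\|\le2$.

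*Proof.* Minimization over $P$ gives $P=e^A/\operatorname{tr}e^A$, where $A=\eta(\widehat E-h(\widehat X_t))$. We first show that, for $k\le m$ and $i=1,2$,

$$
\lambda_k(P)/3\le\lambda_k(P_{ii})\le\lambda_k(P). \tag{10}
$$

The upper bound is eigenvalue interlacing. For the lower bound, note that $\eta\|h(\widehat X_t)\|\le1/20$. By Jensen's inequality, $v^\top e^Av\ge e^{-1/20}>e/3$ for every unit vector supported in one block. This proves (10) if $\lambda_k(A)<1$.

Otherwise, let $\Pi$ project onto the leading $k$ eigenvectors of $A$, and put $\Gamma=\operatorname{diag}(I,-I)$. Then $\Gamma A+A\Gamma=-2\eta\Gamma h(\widehat X_t)$. Let $v$ be a unit eigenvector of $\Pi\Gamma\Pi$ in the range of $\Pi$, with eigenvalue $\omega$. Testing the identity on $v$ gives $|\omega|\,v^\top Av\le1/20$, so $|\omega|\le1/20$.

It follows that $\Pi\frac{I\pm\Gamma}2\Pi\succeq\Pi/3$. Each diagonal block of $\Pi$ therefore has $k$ eigenvalues at least $1/3$. Since $P\succeq\lambda_k(P)\Pi$, this proves (10).

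Let $W_1=U\operatorname{diag}(w)U^\top$, $W_2=V\operatorname{diag}(w)V^\top$ and $W=\operatorname{diag}(W_1,W_2)$. By (10),

$$
W_i\preceq3(P_{ii}+I/m),\qquad P_{11}+I/m\preceq W_1,\qquad P_{22}+I/m\preceq W_2+w_mI .
$$

Also $w_m\|D\|_F^2\le\langle W_1,DD^\top\rangle$. Thus $q_P(D)/2\le\langle W,\widehat D^2\rangle\le3q_P(D)$. Apply Lemma 4 and the identity $|\widehat B|^{p-2}/\|B\|_{S_p}^{p-2}=W/\|w\|_{p/(p-2)}$. ∎

**Lemma 6 (Resolvent bounds).** Let $A$ and $A'=A+D$ be symmetric matrices of norm at most one. Let $\mathcal R$ be $h(A')-h(A)$ minus the derivative of $h$ at $A$ in direction $D$. Then $\mathcal R\succeq0$, and

$$
(h(A')-h(A))^2\preceq8N\mathcal R,\qquad D^2\preceq3N\mathcal R+2\cdot4^{-N}\|D\|^2I .
$$

*Proof.* Put $R_j=(I-s_jA)^{-1}$, $R_j'=(I-s_jA')^{-1}$ and $V_j=DR_j$. Then $\frac23I\preceq R_j'\preceq2I$. Since $\sum_js_j^{-1}=0$, we have $h(A)=\frac1N\sum_js_j^{-2}(R_j-I)$. The resolvent identity gives

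$$
h(A')-h(A)=\frac1N\sum_js_j^{-1}R_j'V_j,\qquad \mathcal R=\frac1N\sum_jV_j^\top R_j'V_j .
$$

The numbers $x_j=2s_j$ are the roots of the Chebyshev polynomial $\mathsf T_N$. As $N$ is even, $\sum_jx_j^{-2}=-\mathsf T_N''(0)/\mathsf T_N(0)=N^2$. Cauchy–Schwarz gives $\|(h(A')-h(A))v\|_2^2\le8Nv^\top\mathcal Rv$ for every $v$.

Partial fractions for $\mathsf T_N(0)/(z\mathsf T_N(z))$, evaluated at $z=2/x$, give

$$
1=\sum_j\frac{c_j}{1-s_jx}+r(x),\qquad c_j=-\frac{\mathsf T_N(0)}{x_j\mathsf T_N'(x_j)},\qquad r(x)=\frac{\mathsf T_N(0)}{\mathsf T_N(2/x)},
$$

where $r(0)=0$. Here $\sum_jc_j^2=N^{-2}\sum_j(x_j^{-2}-1)\le1$, and $|r|\le2^{-N}$ on $[-1,1]$. Hence $D=\sum_jc_jV_j+Dr(A)$, and

$$
\|Dv\|_2^2\le2\sum_j\|V_jv\|_2^2+2\cdot4^{-N}\|D\|^2\|v\|_2^2 .
$$

The first term is at most $3Nv^\top\mathcal Rv$. ∎

**Lemma 7 (Stability of the regularizer).** Let $z=(X,P)$ and $z'=(X',P')$ be feasible, with $P\succ0$. If $A$ is symmetric and $\|A\|+4/3\le1/\eta$, then

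$$
\langle P'-P,A\rangle+\frac{q_P(X'-X)}{6N}\ \le\ \mathcal D_\Phi(z',z)+2\eta\langle P,A^2\rangle .
$$

In particular, $\Phi$ is convex.

*Proof.* Let $\mathrm{KL}=\operatorname{tr}P'(\ln P'-\ln P)$. We use the Gibbs variational formula, the Golden–Thompson inequality $\operatorname{tr}e^{C+C'}\le\operatorname{tr}(e^Ce^{C'})$, and $e^x\le1+x+x^2$ for $|x|\le1$. For symmetric $C$ with $\eta\|C\|\le1$, they give

$$
\langle P'-P,C\rangle-\frac{\mathrm{KL}}\eta\ \le\ \frac1\eta\ln\operatorname{tr}e^{\ln P+\eta C}-\langle P,C\rangle\ \le\ \eta\langle P,C^2\rangle. \tag{11}
$$

Apply Lemma 6 to $\widehat X$ and $\widehat X'$. Put $D=X'-X$, $\Delta h=h(\widehat X')-h(\widehat X)$ and $\mathcal Q=\langle P,\mathcal R\rangle+\|\widehat D\|_F^2/m$. Since $4^N\ge m$,

$$
q_P(D)\le3N\mathcal Q,\qquad\langle P,(\Delta h)^2\rangle\le8N\mathcal Q .
$$

Direct expansion gives $\mathcal D_\Phi(z',z)=\mathcal Q+\langle P'-P,\Delta h\rangle+\mathrm{KL}/\eta$. Using (11) with $C=A-\Delta h$, we obtain

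$$
\langle P'-P,A\rangle-\mathcal D_\Phi(z',z)\le2\eta\langle P,A^2\rangle-(1-16N\eta)\mathcal Q .
$$

Since $16N\eta\le1/2$, the inequality follows. Taking $A=0$ proves convexity. ∎

### B.2 Proof of Theorem 2

Let $\varphi(X)=\mathcal D_F(X,\Theta^\star)$ and

$$
\vartheta(X)=H(X)-H(\Theta^\star)+\langle\nabla F(\Theta^\star),X-\Theta^\star\rangle .
$$

Both functions are nonnegative, and $\operatorname{gap}=\varphi+\vartheta$. Smoothness and nonnegativity give $\|\nabla\varphi\|_*^2\le2L\varphi$.

The initialization satisfies $\operatorname{gap}(Y)\le\frac L2\|\Theta^\star\|_{S_p}^2\le4L$. Suppose a stage starts with $\operatorname{gap}(Y)\le\Delta$. Then

$$
\|\nabla f(\Theta^\star)\|_*=\|\nabla\varphi(Y)\|_*/G\le1/2. \tag{12}
$$

We show that the stage ends with gap at most $\Delta/2$.

**Bounding the disagreement.** We have $\langle M_t,D\rangle=\langle P_t,\widehat D\rangle$, so $\|M_t\|_*\le1$. Also $q_{P_t}(D)\le3\|D\|^2$, so Lemma 5 gives $\kappa_t(\Theta^\star-X_t)\le1$.

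Put $D=\Theta_t-X_t$. Comparing $\Theta_t$ with $\Theta^\star$ in its subproblem and using (12) gives $\kappa_t(D)\le5+2\|D\|$. On the other hand, (2) implies

$$
\kappa_t(D)\ge\frac\rho2\|D\|_{S_p}\big(\|D\|_{S_p}-4\|B\|_{S_p}\big).
$$

Since $\|w\|_1\ge1$ and $p\ge2+\ln(2m)$, we have $\rho\ge(45e^2pN)^{-1}$ and $\|B\|_{S_p}\le4e^2p$. Consequently,

$$
\|D\|\le\max\{5,\ 6/\rho+4\|B\|_{S_p}\}\le2060\,pN .
$$

Both $Y_t$ and $X_t$ lie in the unit ball. Thus $E_t=Y_t-\Theta_t$ satisfies $\|E_t\|+4/3\le1/\eta$.

**Telescoping one stage.** Put $z_t=(X_t,P_t)$, and define $z_{K+1}$ by the same update rule. Let

$$
\Lambda_t(X,P)=\langle\nabla\kappa_t(\Theta_t-X_t)+\nabla\kappa_t(Y_t-X_t),X\rangle+\langle P,\widehat E_t\rangle .
$$

The point $z_t$ minimizes $\Omega_t=\Phi-\sum_{s<t}\Lambda_s$. Therefore $\Omega_t(z_{t+1})\ge\Omega_t(z_t)+\mathcal D_\Phi(z_{t+1},z_t)$. Summing gives, for every feasible $z$,

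$$
\sum_{t=1}^K\big[\Lambda_t(z)-\Lambda_t(z_{t+1})+\mathcal D_\Phi(z_{t+1},z_t)\big]\le\Phi(z)-\Phi(z_1)\le b. \tag{13}
$$

Take $z=(\Theta^\star,P)$ with $P\in\mathcal P$ arbitrary. The optimality conditions of the two subproblems and convexity of $\kappa_t$ yield

$$
\begin{aligned}
&f(\Theta_t)+g(Y_t)-(f+g)(\Theta^\star)+\langle P,\widehat E_t\rangle\\
&\quad\le\Lambda_t(z)-\Lambda_t(z_{t+1})+\langle P_{t+1}-P_t,\widehat E_t\rangle+2\kappa_t(X_{t+1}-X_t)\\
&\qquad-\kappa_t(\Theta_t-X_t)-\kappa_t(Y_t-X_t).
\end{aligned} \tag{14}
$$

By Lemma 5, $2\kappa_t(X_{t+1}-X_t)\le q_{P_t}(X_{t+1}-X_t)/(6N)$. The same lemma and $4\eta\le1/(360pN)$ give

$$
2\eta\langle P_t,\widehat E_t^2\rangle\le\kappa_t(\Theta_t-X_t)+\kappa_t(Y_t-X_t).
$$

Lemma 7 with $A=\widehat E_t$ now bounds the right side of (14) by the corresponding summand of (13).

Let $\bar\Theta$ and $\bar Y$ be the stage averages. Sum over $t$, apply Jensen's inequality and maximize over $P$. This gives

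$$
f(\bar\Theta)+g(\bar Y)-(f+g)(\Theta^\star)+\|\bar Y-\bar\Theta\|\le\theta,\qquad\theta:=b/K .
$$

**Halving the gap.** Multiplying by $G$ and using (12), we obtain

$$
\varphi(\bar\Theta)+\vartheta(\bar Y)+\frac G2\|\bar Y-\bar\Theta\|\le G\theta .
$$

In particular, $\|\bar Y-\bar\Theta\|\le2\theta$. Smoothness and $\|\nabla\varphi\|_*^2\le2L\varphi$ imply $\varphi(\bar Y)\le2\varphi(\bar\Theta)+L\|\bar Y-\bar\Theta\|^2$. Since $\theta\le\frac1{16}\sqrt{\Delta/L}$,

$$
\operatorname{gap}(\bar Y)\le2G\theta+4L\theta^2\le\Big(\frac{\sqrt2}4+\frac1{64}\Big)\Delta<\frac\Delta2 .
$$

A stage uses $2K+1=O(b\sqrt{L/\Delta})$ calls. These costs increase geometrically and sum to $O(b\sqrt{L/\varepsilon})$. Substituting $b=O(p\ln(2m)\ln d)$ and restoring $R$ completes the proof. ∎

## Appendix C: Proof of Proposition 1

**(a)** Smoothness and convexity give

$$
\operatorname{gap}(\Theta_{k+1})\le\min_X\Big\{\operatorname{gap}(X)+\frac L2\|X-\Theta_k\|^2\Big\}.
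$$

Thus $\operatorname{gap}(\Theta_1)\le LR^2/2$. For $k\ge1$, take $X=(1-a)\Theta_k+a\Theta^\star$ with $a=2/(k+2)$. Then $\operatorname{gap}(\Theta_{k+1})\le(1-a)\operatorname{gap}(\Theta_k)+2a^2LR^2$, and induction proves the bound. The same argument with the Schatten-$p$ penalty loses only a factor $m^{2/p}$.

**(b)** We use the alternating chain of Arjevani and Shamir (2015) and Woodworth and Srebro (2016). Take $L=4$ and $R=1$. Let $\xi_0=(T+1)^{-1/2}$ and $\xi_j(X)=e_1^\top Xv_j$ for orthonormal vectors $v_1,\dots,v_{T+1}$. For $0\le j\le T$, assign the term $(\xi_j-\xi_{j+1})^2$ to $F$ if $j$ is odd and to $H$ if $j$ is even. Restrict $H$ to the unit ball. Assumption 1 holds, and the minimum is zero at $\xi_0e_1\sum_jv_j^\top$.

Choose the vectors adaptively, each orthogonal to the earlier vectors and to the first rows of all earlier answer points. Before a call, at most one term of the queried function links a defined $\xi_j$ to an undefined one. If there is such a term, choose the missing vector. Then answer using only the fully defined terms. Every omitted term is nonnegative and will vanish at the answer, so the answer is correct for the final instance.

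At most $T$ vectors are chosen during the calls. Choose the rest to be orthogonal also to the first row of the output, which is possible because $n\ge2T+2$. Then $\xi_{T+1}(\Theta_{\rm out})=0$, and Cauchy–Schwarz gives

$$
\operatorname{gap}(\Theta_{\rm out})\ge\frac{\xi_0^2}{T+1}=\frac1{(T+1)^2}.
$$

Rescaling proves the claim. ∎
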